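\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[headings]{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\torus}[1][n]{\R^{#1}/\R\one}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\softO}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\dist}{dist}

\title[Tropical Fr\'echet Mean Polytropes]{Tropical Fr\'echet Mean Polytropes:\\ a complete classification and fast exact computation}
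\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ferry, Lin, Am\'endola, Monod and Yoshida proved that the tropical Fr\'echet means of $m$ points in $\R^n/\R\one$ form a polytrope, and computed it exactly in time exponential in $mn^2$. We sharpen both results. For all $m,n\ge2$ we determine exactly which polytropes occur: they are the intersections of at most $\lfloor m/2\rfloor$ boxes of a certain kind, a property that can be read off from the affine hull and the facets. The answer is the same for $q$-Fr\'echet means with any $1<q<\infty$. We then give a deterministic algorithm that computes the Fr\'echet mean polytrope of an integer sample exactly, with all of its tropical vertices, in $(mn+n^2\min\{m,n\})^{1+o(1)}\log^{\bigO(1)}U$ bit operations, where $U$ bounds the coordinates. For $m\ge n^2$ and polynomially bounded coordinates this is almost linear in the size of the input, and optimal up to a subpolynomial factor.
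\end{abstract}

\maketitle

\section{Introduction}

A Fr\'echet mean of a sample in a metric space is a point whose squared distances to the sample have the smallest possible sum. When the metric comes from a polyhedral norm, there may be a whole polytope of such points. One would like to know which polytopes occur and how quickly they can be found exactly.

We study these questions for the tropical metric on $\torus$, which is used to compare phylogenetic trees. Our starting point is the work of Ferry, Lin, Am\'endola, Monod and Yoshida \cite{FLAMY}. They prove that the set $\overline P$ of tropical Fr\'echet means of a sample $P$ of $m$ points is a polytrope, which they call the \emph{FM polytrope}, and they note that it is never full-dimensional. They compute it exactly in $\bigO(2^{mn^2+n}mn^3)$ steps by running through the sign vectors of a braid arrangement.

Our first result turns their polytrope theorem into a necessary and sufficient condition. Two coordinates belong to the same \emph{block} of a polytrope if their difference is constant on it. Theorem~\ref{thm:classification} states that a polytrope of positive dimension is the FM polytrope of $m$ points if and only if
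\begin{itemize}
\item none of its facets compares two blocks that are both singletons, and
\item at most $m/2$ of its blocks have more than one element.
\end{itemize}
Thus positive codimension is not sufficient, and the smallest sample size is determined for every polytrope that does occur. The same classification holds when squares are replaced by $q$th powers with $1<q<\infty$, an extension proposed in \cite[Section~7]{FLAMY}.

Our second result concerns exact computation. Let $P$ have integer coordinates of absolute value at most $U$, and put $k=\min\{m,n\}$. Theorem~\ref{thm:algorithm} gives a deterministic algorithm that finds an inequality description and the tropical vertices of $\overline P$ in
\[
(mn+n^2k)^{1+o(1)}\log^{\bigO(1)}U
\]
bit operations. For a single exact mean, $n^2k$ may be replaced by $nk^2$. In comparison, \cite[Proposition~16]{FLAMY} uses $\bigO(mn^2+n^3)$ arithmetic operations to obtain the tropical vertices when a mean is already known. We show that the term $mn$ is unavoidable. The term $n^2k$ is the cost of the schoolbook tropical product of an $n\times k$ and a $k\times n$ matrix, and we show that a product of this size, up to constant factors, can be read off from our output.

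The obstacle to a fast exact algorithm is precision. Even when the coordinates are at most $4$ in absolute value, the denominators of the mean can have $\Omega(k)$ bits, and we cannot afford a pass through the data for each bit. We show that one computation at low precision reveals, for every sample point but at most one, a pair of coordinates that realizes its distance to all Fr\'echet means. The remaining bits are computed on a problem with at most $2k$ variables.

After reviewing related work, we fix our notation for polytropes in Section~\ref{sec:spaces} and prove the classification in Section~\ref{sec:classification}. Section~\ref{sec:computing} develops an exact solver for quadratic programs with difference constraints. Section~\ref{sec:types} contains the reduction to $2k$ variables and completes the algorithm. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:discussion} collects open questions.

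\subsection{Related Work}

Talbut, McCormack and Monod \cite{TMM} study Fr\'echet means for general polytope norms. They show that the set of means is an intersection of faces of balls, which is the first step of our classification. They also determine the sample size from which the tropical mean is unique with positive probability, and they compute means exactly with Wolfe's algorithm.

The case $q=1$ is the tropical Fermat--Weber problem of Lin and Yoshida \cite{LY}. Com\u{a}neci and Joswig \cite{CJ} solve its asymmetric version by transportation. Sabol, Barnhill, Yoshida and Miura \cite{SBYM} solve the symmetric version by a minimum-cost flow, and our network in Example~\ref{ex:network} is the quadratic analogue of theirs. Realization and inverse problems for Fermat--Weber points are treated in \cite{CC,SY}.

Polynomial time as such follows from general results. The Fr\'echet problem is a convex quadratic program, so \cite{KTK} applies. Its dual is a quadratic flow problem on $\bigO(mn)$ arcs, which V\'egh's strongly polynomial algorithm \cite{Vegh} solves in $\bigO((mn)^4\log(mn))$ arithmetic operations. Convex flows can be approximated to polylogarithmically many bits in almost-linear time \cite{CKLPPS,BCK}, and Y.~Yoshida \cite{Yoshida} obtains such a result for the closely related hypergraph Laplacian systems. That accuracy is far below what is needed to recover a mean by rounding; see Example~\ref{ex:fibonacci}.

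We use the minimum-cost flow algorithm of \cite{BCK} and the shortest path algorithms of \cite{HJS,Li} as black boxes. Several other ideas are also borrowed. Piecewise linear approximation with proximity bounds is due to Hochbaum and Shanthikumar \cite{HS}. Fixing arcs that carry a large flow is the method of Orlin \cite{Orlin} and V\'egh \cite{Vegh}. We use iterative refinement both for the objective value, as in \cite{AKPS}, and for the precision, as in \cite{GSW}. The cost of exact rational arithmetic in shortest path problems is studied in \cite{KNS}. We control it with Eppstein's closest pair structure \cite{Eppstein}, which Chan and Efrat \cite{CE} combined with Dijkstra's algorithm.

\section{Tropical Metric Spaces}\label{sec:spaces}

Throughout, $m,n\ge2$ and $[n]=\{1,\dots,n\}$. The standard basis vectors are denoted by $\ee_i$.

\subsection{The Tropical Metric and Fr\'echet Means}

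The \emph{tropical metric} on $\torus$ is
\[
\dtr(x,y)=\max_i(x_i-y_i)-\min_i(x_i-y_i).
\]
It is induced by a norm. A \emph{sample} is a set $P=\{p^{(1)},\dots,p^{(m)}\}$ of $m$ distinct points of $\torus$.

\begin{definition}
For $1<q<\infty$, let $\overline P_q$ be the set of minimizers of
\[
c_q(x)=\sum_{\nu=1}^m\dtr(x,p^{(\nu)})^q .
\]
The elements of $\overline P=\overline P_2$ are the \emph{tropical Fr\'echet means} of $P$.
\end{definition}

\subsection{Polytropes and Their Blocks}

A \emph{polytrope} \cite{JK} is a nonempty bounded set $Q\subset\torus$ defined by inequalities $x_i-x_j\le\ell_{ij}$. We regard each inequality as an arc $(i,j)$ of length $\ell_{ij}$. By shortest path duality,
\[
h_Q(i,j)\coloneqq\max_{x\in Q}(x_i-x_j)
\]
is the distance from $i$ to $j$ in this digraph. The matrix $h_Q$ is an inequality description of $Q$. It also lists the tropical vertices, possibly with repetitions. These are the points $v^{(j)}=(-h_Q(j,i))_{i\in[n]}$, the columns of the Kleene star in \cite{FLAMY}, and every $x\in Q$ is the coordinatewise maximum of the vectors $x_j\one+v^{(j)}$.

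Call $i$ and $j$ equivalent if $x_i-x_j$ is constant on $Q$. The equivalence classes are the \emph{blocks} of $Q$. In any description of $Q$, the affine hull is cut out by the inequalities that are tight on all of $Q$. Hence the blocks are the connected components of the corresponding arcs, and $\dim Q$ is the number of blocks minus one.

Every facet of $Q$ is defined by one of the given inequalities $x_i-x_j\le\ell_{ij}$, with $i$ and $j$ in different blocks. The facet determines this ordered pair of blocks, because the linear forms belonging to different ordered pairs are not positive multiples of each other on the direction space of $Q$.

\begin{definition}
A block is \emph{large} if it has at least two elements, and $\beta(Q)$ denotes the number of large blocks. A facet is \emph{free} if neither of its two blocks is large. A \emph{box} with \emph{base pair} $(a,a')$, where $a\ne a'$, is a translate of a set
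\begin{equation}\label{eq:box}
\{x\in\torus : x_{a'}=x_a,\ -\alpha_i\le x_i-x_a\le\gamma_i\text{ for }i\ne a,a'\},\qquad \alpha_i,\gamma_i\ge0 .
\end{equation}
\end{definition}

\section{Classifying Fr\'echet Mean Polytropes}\label{sec:classification}

Fix $1<q<\infty$. We begin with the polytrope theorem \cite[Theorems~11 and~13]{FLAMY}, whose proof works for every such $q$.

\begin{lemma}\label{lem:balls}
Each function $\dtr(\cdot,p^{(\nu)})$ takes a constant value $d_\nu$ on $\overline P_q$, and
\[
\overline P_q=\{x:\dtr(x,p^{(\nu)})\le d_\nu\text{ for all }\nu\}.
\]
In particular, $\overline P_q$ is a polytrope.
\end{lemma}

\begin{proof}
Minimizers exist because $c_q$ is continuous and coercive. If two of them had different distances to some $p^{(\nu)}$, their midpoint would have a smaller value, since the norm is convex and $t^q$ is increasing and strictly convex on $[0,\infty)$. A point in all the balls has value at most $\sum_\nu d_\nu^q$, so it is a minimizer. Finally, each ball is bounded and defined by bounds on coordinate differences.
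\end{proof}

\subsection{Case Study: Boxes}

Every box is the set of means of a sample of any prescribed size.

\begin{lemma}\label{lem:box}
Let $n\ge3$ and $r\ge1$, and let $X$ be the box \eqref{eq:box} with all $\alpha_i,\gamma_i\le H$. Choose $D\ge2H+r$ and put $D'=r^{1/(q-1)}D$. Let $P$ consist of the points $p^{(0)},\dots,p^{(r)}$ with $a$th coordinate zero and
\[
p^{(0)}_{a'}=-D',\quad p^{(0)}_i=-\alpha_i,\qquad
p^{(s)}_{a'}=D,\quad p^{(s)}_i=\gamma_i+s-1
\]
for $s\in[r]$ and $i\ne a,a'$. Then $\overline P_q=X$.
\end{lemma}

\begin{proof}
Normalize $x_a=0$ and write $z=x_{a'}$. Comparing the coordinates $a$ and $a'$ gives
\[
c_q(x)\ge g(z)\coloneqq|D'+z|^q+r|D-z|^q .
\]
The function $g$ is strictly convex, and $g'(0)=0$ by the choice of $D'$. Hence $c_q(x)\ge g(0)$. Equality holds exactly when $z=0$ and, in each $x-p^{(s)}$, all other coordinates lie between those at $a$ and $a'$. This means
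\[
0\le x_i+\alpha_i\le D'\quad\text{and}\quad -D\le x_i-\gamma_i-s+1\le0
\]
for all $i\ne a,a'$ and $s\in[r]$. Since $D'\ge D\ge2H+r$, these conditions are equivalent to $-\alpha_i\le x_i\le\gamma_i$.
\end{proof}

\begin{lemma}\label{lem:intersection}
Let $n\ge3$, and let $X_1,\dots,X_\beta$ be boxes of the form \eqref{eq:box} with disjoint base pairs and all bounds at most $H$. For every $m\ge2\beta$ there is a sample $P$ of $m$ points with $\overline P_q=X_1\cap\dots\cap X_\beta$. If $q=2$ and $H$ and all bounds are integers, then $P$ has integer coordinates of absolute value at most $4m(H+m)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:box} with $D=4(H+m)$, taking $r=m-2\beta+1$ for $X_1$ and $r=1$ for the other boxes. This gives $m$ points, with the stated size of coordinates when $q=2$.

We check that they are distinct in $\torus$. Each has one coordinate of absolute value at least $D$, and its other coordinates have absolute value less than $D/4$. Suppose two points differ in the position or the sign of the big coordinate. Then their difference has one coordinate of absolute value greater than $3D/4$ and, as $n\ge3$, one of absolute value less than $D/2$. Otherwise they are points $p^{(s)}$ and $p^{(s')}$ of the same box with $s,s'\ge1$, which agree at $a$ and differ at each $i\ne a,a'$.

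The objective of $P$ is the sum of the objectives of the $\beta$ smaller samples. These have the common minimizer $0$, so the minimizers of the sum are exactly their common minimizers.
\end{proof}

\subsection{The Classification}

\begin{theorem}\label{thm:classification}
Let $m,n\ge2$ and $1<q<\infty$. For a polytrope $Q\subset\torus$, the following are equivalent.
\begin{enumerate}[(i)]
\item $Q=\overline P_q$ for a sample $P$ of exactly $m$ points.
\item $Q$ is a point, or $Q$ has no free facet and $2\beta(Q)\le m$.
\item $Q$ is an intersection of at most $\lfloor m/2\rfloor$ boxes.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Suppose $\dim Q>0$, so that all $d_\nu>0$. Choose $y$ in the relative interior of $Q$, and let $I_\nu$ be the set of coordinates at which $y-p^{(\nu)}$ is maximal or minimal. If it is maximal at $i$ and minimal at $j$, then the affine function $(x_i-p_i^{(\nu)})-(x_j-p_j^{(\nu)})$ is at most $d_\nu$ on $Q$ and equals $d_\nu$ at $y$. It is therefore constant on $Q$. So $I_\nu$ lies in a single block, which is large because $i\ne j$.

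Fix one such pair $(i,j)$ for each $\nu$. Every $x\in Q$ satisfies
\[
(x_i-p_i^{(\nu)})-(x_j-p_j^{(\nu)})=d_\nu,\qquad
x_j-p_j^{(\nu)}\le x_l-p_l^{(\nu)}\le x_i-p_i^{(\nu)}\quad(l\in[n]).
\]
Conversely, these conditions for all $\nu$ imply $x\in Q$ by Lemma~\ref{lem:balls}. This is the description by faces of balls in \cite[Corollary~3.4]{TMM}. Each of its inequalities involves a coordinate from a large block, so no facet is free.

To prove $2\beta(Q)\le m$, we show that each large block $B$ contains $I_\nu$ for at least two values of $\nu$. Near $y$, the function $\dtr(x,p^{(\nu)})$ depends only on the coordinates in $I_\nu$. If $B$ contained no $I_\nu$, then $y+\varepsilon\ee_i$ would be a minimizer for $i\in B$ and small $\varepsilon>0$. This is impossible because $B$ is a large block. If $B$ contained $I_\nu$ for exactly one $\nu$, replace $y_i$ by $y_i-\varepsilon(y_i-p_i^{(\nu)})$ for all $i\in B$. This multiplies the distance to $p^{(\nu)}$ by $1-\varepsilon$ and leaves the other distances unchanged, contradicting minimality.

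(ii)$\Rightarrow$(i) and (iii). After a translation, $0\in Q$. Suppose first that $Q=\{0\}$, which is a box. Take the points $\pm s\ee_1$ for $1\le s\le\lfloor m/2\rfloor$, together with $0$ if $m$ is odd. For any $j\ne1$ and $z=x_1-x_j$, the pair $\pm s\ee_1$ contributes at least $|z-s|^q+|z+s|^q$ to $c_q(x)$. This exceeds $2s^q$ unless $z=0$, and the contribution at $x=0$ is $2s^q$. Hence $0$ is the only minimizer.

Now suppose $\dim Q>0$. Then $Q$ has a facet, and it is not free, so $\beta(Q)\ge1$ and $n\ge3$. In each large block $B$ choose $a\ne a'$, and let $X_B$ be the box \eqref{eq:box} with $\alpha_i=h_Q(a,i)$ and $\gamma_i=h_Q(i,a)$. It contains $Q$, and it forces $x_i=x_a$ for all $i\in B$. So $\bigcap_BX_B$ lies in the affine hull of $Q$. On this affine hull, a facet inequality involving the block $B$ coincides with an inequality of $X_B$. As no facet is free, $Q=\bigcap_BX_B$. This proves (iii), and Lemma~\ref{lem:intersection} gives (i).

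(iii)$\Rightarrow$(ii). Describe $Q$ by the inequalities of the boxes, whose base pairs we call $(a_t,a_t')$. Every inequality involves some $a_t$, and $a_t$ lies in a large block. So no facet is free. Moreover, every large block contains an arc that is tight on all of $Q$, and hence contains some $a_t$. Therefore $\beta(Q)\le\lfloor m/2\rfloor$.
\end{proof}

\begin{corollary}
The FM polytropes of samples of two or three points are exactly the boxes. If $Q$ is an FM polytrope of positive dimension, the smallest sample realizing it has exactly $2\beta(Q)\le n$ points.\qed
\end{corollary}

\begin{example}
The hexagon $\{x\in\torus[4]:x_1=x_2,\ |x_i-x_j|\le1\text{ for all }i,j\}$ has codimension one. Its facet $x_3-x_4=1$ is free, so it is not the FM polytrope of any sample. The hexagon $\{x\in\torus[5]:x_1=x_2,\ x_3=x_4,\ |x_i-x_j|\le1\text{ for all }i,j\}$ has no free facet and two large blocks. It is the FM polytrope of $m$ points exactly when $m\ge4$.
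\end{example}

\begin{remark}
By Lemma~\ref{lem:box}, the FM polytrope of two points can be a cube with $2^{n-2}$ classical vertices. The polynomial bounds for listing all classical vertices in \cite[Corollary~6 and Proposition~16]{FLAMY} therefore cannot hold as stated. This is why our algorithm returns the matrix $h_{\overline P}$.
\end{remark}

\section{Computing Tropical Fr\'echet Means}\label{sec:computing}

From now on $q=2$ and $k=\min\{m,n\}$, and the sample has integer coordinates of absolute value at most $U\ge2$. Rational samples are covered by clearing denominators. \emph{Time} means bit operations on a random access machine, and $\softO$ hides a factor $\log^{\bigO(1)}(mnU)$. The length of the numbers has to be taken into account, as the next example shows.

\begin{example}\label{ex:fibonacci}
For $n\ge3$, join the vertex $n$ to every vertex of the path $1,\dots,n-1$. For each edge $(i,j)$ of this graph take the two points $\epsilon_{ij}\ee_i\pm3(\ee_i-\ee_j)$, where $\epsilon_{1n}=1$ and all other $\epsilon_{ij}=0$. They contribute at least $72+2(x_i-x_j-\epsilon_{ij})^2$ to $c_2(x)$, with equality for $x\in[0,1]^n$. The sum of these lower bounds is minimized only by the electrical potential of a unit current from $1$ to $n$, which lies in $[0,1]^n$ when $x_n=0$. This potential is thus the unique Fr\'echet mean. The difference $x_1-x_n$ is the effective resistance $R_{n-1}$, where $R_1=1$ and $R_r=(1+R_{r-1})/(2+R_{r-1})$. It equals the quotient $F_{2n-3}/F_{2n-2}$ of Fibonacci numbers, whose denominator has $\Theta(n)$ bits.
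\end{example}

\subsection{Network Programs and Their Certificates}

For an ordered pair $a=(u,v)$ of distinct nodes, write $\chi_a=\ee_u-\ee_v$ and $\nabla_ax=x_u-x_v$.

\begin{definition}
A \emph{network program} $\cN$ on a finite set $V$ of nodes is the problem
\[
\text{minimize}\quad\Phi(x)=\sum_{e\in E}w_e(\nabla_ex)^2-\langle b,x\rangle
\qquad\text{subject to}\quad\nabla_ax\le\ell_a\quad(a\in A).
\]
Here the \emph{arcs} $A$ and the \emph{edges} $E\neq\emptyset$ are sets of ordered pairs of distinct nodes. The weights $w_e$ are positive integers, the lengths $\ell_a$ are integers, and $b\in\Z^V$ has coordinate sum zero. We require $(V,A)$ to be strongly connected with no cycle of negative length. We put
\[
N=|V|,\qquad M=|A|+|E|,\qquad W=\sum_ew_e,\qquad C=\max\{2,W,\|\ell\|_\infty,\|b\|_\infty\}.
\]
\end{definition}

The feasible set is a polytrope in $\R^V/\R\one$, so minimizers exist. Any two coordinates of a feasible point differ by at most $NC$.

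\begin{example}\label{ex:network}
The program $\cN(P)$ has the nodes $[n]$ and two more nodes $\nu^+,\nu^-$ for each $\nu\in[m]$. It minimizes $\sum_\nu(x_{\nu^+}-x_{\nu^-})^2$ subject to
\[
x_i-x_{\nu^+}\le p_i^{(\nu)},\qquad x_{\nu^-}-x_i\le-p_i^{(\nu)},\qquad x_{\nu^+}-x_{\nu^-}\le2mU .
\]
Thus $M=\bigO(mn)$, $W=m$ and $b=0$. The last constraints only serve to make the digraph strongly connected. They exclude no Fr\'echet mean, since $d_\nu^2\le c_2(0)\le4mU^2$. The minimizers of $\cN(P)$ are therefore exactly the Fr\'echet means $x$, extended by $x_{\nu^+}=\max_i(x_i-p_i^{(\nu)})$ and $x_{\nu^-}=\min_i(x_i-p_i^{(\nu)})$.
\end{example}

\begin{definition}
A pair $(x,f)\in\R^V\times\R_{\ge0}^A$ is a \emph{$\rho$-certificate} if $x$ is feasible, $f_a=0$ for every arc that is not tight at $x$, and
\begin{equation}\label{eq:certificate}
b=\sum_{e\in E}(2w_e\nabla_ex+\eta_e)\chi_e+\sum_{a\in A}f_a\chi_a
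\end{equation}
for some $\eta\in\R^E$ with $\|\eta\|_1\le\rho$. It is \emph{integral} if $x$ and $f$ are.
\end{definition}

By the Karush--Kuhn--Tucker conditions, $x$ is a minimizer if and only if it is part of a $0$-certificate. A certificate with $\rho>0$ still gives exact information about the minimizers.

\begin{lemma}\label{lem:cut}
Let $(x,f)$ be a $\rho$-certificate and $(x^*,f^*)$ a $0$-certificate.
\begin{enumerate}[(i)]
\item For every edge $e$, we have $|\nabla_ex^*-\nabla_ex|\le\rho$.
\item If $f_a>\rho$, then $a$ is tight at $x^*$.
\item If $f_a^*>0$, then $\ell_a-\nabla_ax\le N\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y=x^*-x$. Subtracting the two instances of \eqref{eq:certificate} gives
\[
\sum_e2w_e(\nabla_ey)\chi_e+\sum_a(f_a^*-f_a)\chi_a=\sum_e\eta_e\chi_e .
\]
Sum the coordinates of this identity over a level set $S=\{v:y_v>\theta\}$. An edge crossing $S$ contributes $2w_e|\nabla_ey|$ to the left side. An arc leaving $S$ has $\nabla_ay>0$, so it is not tight at $x$ and $f_a=0$. An arc entering $S$ has $\nabla_ay<0$, so it is not tight at $x^*$ and $f_a^*=0$. Hence
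\begin{equation}\label{eq:cut}
\sum_{e\text{ crossing }S}2w_e|\nabla_ey|+\sum_{a\text{ leaving }S}f_a^*+\sum_{a\text{ entering }S}f_a
\le\sum_{e\text{ crossing }S}|\eta_e|\le\rho .
\end{equation}
An edge with $\nabla_ey\ne0$ crosses some level set, which proves (i). An arc that is tight at $x$ but not at $x^*$ enters some level set, which proves (ii).

For (iii), let $a=(u,v)$ have $f_a^*>0$, so that $\ell_a-\nabla_ax=y_u-y_v$. If this exceeds $N\rho$, then two consecutive values of $y$ in the interval $[y_v,y_u]$ differ by more than $\rho$. Choose $\theta$ between them. By (i) no edge crosses $S$, so the middle sum in \eqref{eq:cut} is zero. Since $a$ leaves $S$, we get $f_a^*=0$, a contradiction.
\end{proof}

Taking $\rho=0$ in (i) shows that the vector
\[
\tau(\cN)=(\nabla_ex^*)_{e\in E}
\]
is the same for all minimizers $x^*$. For $\cN(P)$, it is $(d_1,\dots,d_m)$.

\subsection{Certificates from Linear Flows}

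We rely on two deterministic algorithms for digraphs with $M$ arcs and integer data bounded by $C\ge2$. An exact integral minimum-cost flow can be computed in time $M^{1+o(1)}\log^{\bigO(1)}C$ \cite[Theorem~1.1]{BCK}. If there is no negative cycle, single-source distances can be computed in time $M\log^{\bigO(1)}(MC)$ \cite{HJS,Li}. We use them in the following form.

\begin{lemma}\label{lem:flow}
Consider a digraph with $M$ arcs, integer lengths $\ell_a$, capacities $\kappa_a\in\Z_{>0}\cup\{\infty\}$, and an integer vector $b$ with sum zero, where all finite data are bounded by $C$. Suppose the arcs of infinite capacity form a strongly connected spanning digraph with no negative cycle. Then integral optimal solutions of the dual pair
\[
\min_y\ \sum_a\kappa_a\max\{0,\nabla_ay-\ell_a\}-\langle b,y\rangle,
\qquad
\max\Big\{-\sum_a\ell_af_a:\sum_af_a\chi_a=b,\ 0\le f\le\kappa\Big\},
\]
where $\infty\cdot0=0$, can be found in time $M^{1+o(1)}\log^{\bigO(1)}C$. Their entries are bounded by $(MC)^{\bigO(1)}$.
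\end{lemma}

\begin{proof}
Decompose an optimal flow into paths and cycles, and remove the cycles that use only arcs of infinite capacity. This shows that replacing $\infty$ by $\|b\|_1$ plus the sum of the finite capacities does not change the optimal value. Compute an optimal $f$ with these capacities. Let $y_v$ be the distance from $v$ to a fixed node in the residual digraph of $f$, formed with the original capacities. Then $\nabla_ay\le\ell_a$ if $f_a<\kappa_a$, and $\nabla_ay\ge\ell_a$ if $f_a>0$. These are the complementary slackness conditions.
\end{proof}

In the next statement, the error $W$ does not depend on $\ell$ or $b$. Scaling these data up therefore increases the relative precision.

\begin{proposition}\label{prop:certificate}
An integral $W$-certificate of a network program, with entries bounded by $(MC)^{\bigO(1)}$, can be computed in time $M^{1+o(1)}\log^{\bigO(1)}C$.
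\end{proposition}

\begin{proof}
Let $J=\lceil\log_2(2NC)\rceil$. For a feasible integer point $x$ and an edge $e$, let $\psi_e$ be the piecewise linear interpolant of $w_et^2$ at the points
\[
\nabla_ex+\{0,\pm1,\pm2,\pm4,\dots,\pm2^J\},
\]
extended linearly beyond them. Put $\Psi_x(y)=\sum_e\psi_e(\nabla_ey)-\langle b,y\rangle$. For feasible $y$, the value $\nabla_ey$ lies in the range of interpolation. So $\Psi_x\ge\Phi$ on the feasible set, with equality at $x$.

The function $\psi_e$ is convex with integer slopes. Up to a constant it equals $s_et+\sum_r\kappa_{e,r}\max\{0,t-\theta_{e,r}\}$, with integer data and $\kappa_{e,r}>0$. Minimizing $\Psi_x$ over the feasible set is thus an instance of Lemma~\ref{lem:flow}. The arcs of $A$ get infinite capacity, each edge gives $\bigO(J)$ parallel arcs of lengths $\theta_{e,r}$ and capacities $\kappa_{e,r}$, and $b$ is replaced by $b-\sum_es_e\chi_e$.

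Suppose that $x$ itself minimizes $\Psi_x$, and let $f$ be an integral optimal flow. By complementary slackness, $s_e+\sum_rf_{e,r}$ is a subgradient of $\psi_e$ at $\nabla_ex$. The two slopes of $\psi_e$ there are $2w_e\nabla_ex\pm w_e$. Hence $x$ and the restriction of $f$ to $A$ form a $W$-certificate, with
\begin{equation}\label{eq:eta}
|\eta_e|\le w_e\qquad(e\in E).
\end{equation}

The algorithm starts from a feasible integer point $x$, given by the distances to a fixed node. It computes an integral minimizer $y$ of $\Psi_x$. If $\Psi_x(y)=\Psi_x(x)$, it returns the certificate above. Otherwise it replaces $x$ by $y$ and repeats. It remains to bound the number of rounds.

Let $z$ minimize $\Phi$ among the feasible integer points. Since $\Psi_z\ge\Phi$ and $\Psi_z$ has an integral minimizer, $z$ minimizes $\Psi_z$. So the algorithm would stop at $z$, and $z$ has a certificate satisfying \eqref{eq:eta}. Take the inner product of its equation \eqref{eq:certificate} with $x-z$. The arc terms are nonpositive because $x$ is feasible. With $\delta_e=|\nabla_e(x-z)|$, this gives
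\begin{equation}\label{eq:growth}
\Phi(x)-\Phi(z)\ge\sum_ew_e\delta_e(\delta_e-1).
\end{equation}
Now consider the contribution of $e$ to $\Psi_x(z)-\Phi(z)$. It is zero if $\delta_e\le1$. If $2^j<\delta_e\le2^{j+1}$ with $j\ge0$, it equals
\[
w_e(\delta_e-2^j)(2^{j+1}-\delta_e)\le w_e\cdot\frac{\delta_e}{2}\cdot(\delta_e-1),
\]
because $\delta_e$ is an integer. Together with \eqref{eq:growth}, we obtain
\[
\Phi(y)\le\Psi_x(y)\le\Psi_x(z)\le\Phi(z)+\tfrac12\big(\Phi(x)-\Phi(z)\big).
\]
The gap $\Phi(x)-\Phi(z)$ is a nonnegative integer of size $(NC)^{\bigO(1)}$, and each round at least halves it. The algorithm therefore stops after $\bigO(\log(NC))$ rounds.
\end{proof}

\subsection{Exact Quadratic Optimization}

We compute $\tau(\cN)$ one binary scale at a time. The following lemma keeps the numbers in each step short, by truncating large slacks and large flows.

\begin{lemma}\label{lem:residual}
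Let $(x,f)$ be an integral $W$-certificate of $\cN$, and put $\Lambda=NW+1$. Let $\cN'$ have the same arcs, edges and weights as $\cN$, and the data
\[
\ell_a'=\min\{\ell_a-\nabla_ax,\Lambda\},\qquad
b'=b-\sum_e2w_e(\nabla_ex)\chi_e-\sum_a(f_a-f_a')\chi_a,
\]
where $f_a'=\min\{f_a,\Lambda\}$. Then $0\le\ell_a'\le\Lambda$ and $\|b'\|_\infty\le W+M\Lambda$. Moreover,
\[
\tau_e(\cN)=\nabla_ex+\tau_e(\cN')\quad\text{and}\quad|\tau_e(\cN')|\le W\qquad(e\in E).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:certificate}, $b'=\sum_e\eta_e\chi_e+\sum_af_a'\chi_a$. This bounds $b'$ and shows that $(0,f')$ is a $W$-certificate of $\cN'$. Let $(y,g)$ be a $0$-certificate of $\cN'$. Lemma~\ref{lem:cut}(i) gives $|\nabla_ey|\le W$.

It suffices to show that $(x+y,\,g+f-f')$ is a $0$-certificate of $\cN$. Feasibility, nonnegativity and \eqref{eq:certificate} follow from the definitions. We check that arcs with positive flow are tight. If $g_a>0$, then $\ell_a'\le NW<\Lambda$ by Lemma~\ref{lem:cut}(iii), so $\nabla_ay=\ell_a'=\ell_a-\nabla_ax$. If $f_a>f_a'$, then $a$ is tight at $x$ and $f_a'=\Lambda>W$, so $\nabla_ay=\ell_a'=0$ by Lemma~\ref{lem:cut}(ii). In both cases $a$ is tight at $x+y$.
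\end{proof}

\begin{lemma}\label{lem:denominator}
The entries of $\tau(\cN)$ are rational, with a common denominator at most $(2W)^N$.
\end{lemma}

\begin{proof}
Let $x^*$ be a minimizer, and consider the affine space on which the arcs tight at $x^*$ remain tight. It has the form $\{x^0+Zy\}$, where $x^0$ is integral and the columns of $Z$ are the indicator vectors of the connected components of the tight arcs. On this space $x^*$ is a local, hence global, minimizer of $\Phi$. Its coordinate vector $y$ therefore solves a linear system with an integer right side and the matrix
\[
\sum_e2w_e(Z^{\mathsf T}\chi_e)(Z^{\mathsf T}\chi_e)^{\mathsf T}.
\]
This is the Laplacian of a weighted graph. Adding a constant to $y$ on a connected component of that graph changes neither the system nor any $\nabla_e(x^0+Zy)$. So we may set one entry of $y$ in each component to zero. The principal submatrix for the other entries is integral and positive definite, with diagonal entries at most $2W$. By Hadamard's inequality its determinant is at most $(2W)^N$, and Cramer's rule finishes the proof.
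\end{proof}

\begin{proposition}\label{prop:exact}
Let $\cN$ be a network program and $E_0$ a spanning forest of $(V,E)$, with directions ignored. The numbers $\tau_e(\cN)$ for $e\in E_0$ and their least common denominator can be computed exactly in time $N^{3+o(1)}\log^{\bigO(1)}C$.
\end{proposition}

\begin{proof}
Put $\cN^{(0)}=\cN$. Given $\cN^{(t)}$, compute an integral $W$-certificate $(x^{(t)},f^{(t)})$, apply Lemma~\ref{lem:residual}, and double $\ell'$ and $b'$ to obtain $\cN^{(t+1)}$. Doubling these data doubles the minimizers. After $T\ge1$ steps we therefore have
\[
\Big|\tau_e(\cN)-\sum_{t<T}2^{-t}\nabla_ex^{(t)}\Big|=2^{-T}|\tau_e(\cN^{(T)})|\le2^{1-T}W .
\]
For some $T=\bigO(N\log(2W))$, the right side is less than $\frac12(2W)^{-2N}$. By Lemma~\ref{lem:denominator}, $\tau_e(\cN)$ is then the unique fraction with denominator at most $(2W)^N$ within this error of the sum. It is found among the continued fraction convergents of the sum.

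We have $M\le2N^2$. For $t\ge1$ the data of $\cN^{(t)}$ are bounded by $2(W+M\Lambda)$, independently of $t$. So each of the $T$ steps takes time $N^{2+o(1)}\log^{\bigO(1)}C$ by Proposition~\ref{prop:certificate}. Finally there are fewer than $N$ sums, each with $\bigO(N\log C)$ bits. Forming a sum, expanding it into a continued fraction and updating the common denominator take time quadratic in this length.
\end{proof}

\section{A Type Reduction for the Objective Function}\label{sec:types}

In \cite[Section~5]{FLAMY}, the \emph{type} of $x$ with respect to $p$ is a pair of coordinates realizing $\dtr(x,p)$, and the types at a Fr\'echet mean are found by enumeration. We find them from a single certificate.

\subsection{Finding the Types}

\begin{proposition}\label{prop:types}
In time $(mn)^{1+o(1)}\log^{\bigO(1)}U$ one can find indices $i_\nu,j_\nu\in[n]$, for all $\nu\in[m]$ with at most one exception, such that for every $x\in\overline P$ the vector $x-p^{(\nu)}$ is maximal at $i_\nu$ and minimal at $j_\nu$.
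\end{proposition}

\begin{proof}
Multiply the lengths of $\cN(P)$ by $\sigma=m(n+4)$. Since $b=0$, this multiplies the minimizers by $\sigma$. Compute an $m$-certificate $(z,f)$ of the scaled program by Proposition~\ref{prop:certificate}. Whenever there are indices $i,j$ with $f_{(i,\nu^+)}>m$ and $f_{(\nu^-,j)}>m$, choose them as $i_\nu,j_\nu$. By Lemma~\ref{lem:cut}(ii) these two arcs are tight at every minimizer, which is the required property.

We claim that such indices exist whenever $d_\nu\ge\frac12$. Lemma~\ref{lem:cut}(i) gives $z_{\nu^+}-z_{\nu^-}\ge\sigma d_\nu-m$. The coordinates $\nu^+$ and $\nu^-$ of \eqref{eq:certificate} give
\[
\sum_if_{(i,\nu^+)}=\sum_jf_{(\nu^-,j)}=2(z_{\nu^+}-z_{\nu^-})+\eta_\nu+f_{(\nu^+,\nu^-)}\ge2\sigma d_\nu-3m>mn .
\]
Each of the two sums has $n$ terms, so each has a term greater than $m$.

Distinct integer points of $\torus$ are at distance at least $1$. By the triangle inequality, at most one $\nu$ has $d_\nu<\frac12$.
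\end{proof}

For every $\nu$ other than the possible exception, substitute
\[
x_{\nu^+}=x_{i_\nu}-p^{(\nu)}_{i_\nu},\qquad x_{\nu^-}=x_{j_\nu}-p^{(\nu)}_{j_\nu}
\]
in $\cN(P)$. All minimizers satisfy these equations. Each constraint remains an integer bound on a difference. Each term of the objective becomes the square of a difference, plus an integer multiple of that difference, plus a constant. Discard constants and loops, keep the shortest of any parallel arcs, and merge parallel edges by adding their weights. Identifying nodes preserves strong connectivity, and at least one edge survives because some $d_\nu$ is positive. The result is a network program $\cN_1$ of total weight at most $m$, whose minimizers, restricted to $[n]$, are exactly the Fr\'echet means.

Call the nodes $i_\nu$ and $j_\nu$ \emph{anchors}, together with $\nu^+$ and $\nu^-$ for the exceptional $\nu$ if there is one. The set $R$ of anchors has size
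\[
K\le\min\{2m,n+2\}\le2k .
\]
The objective of $\cN_1$ involves only anchors, and every arc of $\cN_1$ has an anchor at one of its ends. So the other variables can be eliminated independently of one another. For each non-anchor $i$ and all arcs $(u,i)$ and $(i,v)$ with $u\ne v$, add an arc $(u,v)$ of length $\ell_{ui}+\ell_{iv}$, again keeping only the shortest of parallel arcs. Then delete $i$. This is Fourier--Motzkin elimination. It produces a network program $\cN_2$ on $R$ whose feasible set is the projection of that of $\cN_1$. In particular $\tau(\cN_2)=\tau(\cN_1)$. Constructing both programs takes time $\softO(mn+nk^2)$, and their data are bounded by $\bigO(mU)$.

Apply Proposition~\ref{prop:exact} to $\cN_2$. In time $\softO(k^{3+o(1)})$ it returns the values $\tau_e$ on a spanning forest $E_0$, with a common denominator $\Delta\le(2m)^{2k}$. For $s=1,2$, let $G_s$ be the digraph formed by the \emph{integer arcs} of $\cN_s$ and, for each $e=(u,v)\in E_0$, the two \emph{forest arcs} $(u,v)$ and $(v,u)$ of lengths $\tau_e$ and $-\tau_e$.

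\begin{lemma}\label{lem:graph}
The polytrope $\overline P$ is the projection to the coordinates $[n]$ of the polytrope defined by $G_1$. Hence $h_{\overline P}(i,j)=\dist_{G_1}(i,j)$ for $i,j\in[n]$. Distances between anchors are the same in $G_1$ and $G_2$.
\end{lemma}

\begin{proof}
The objective of $\cN_1$, including its linear part, is a function of the differences $\nabla_ex$ along edges. These are determined by the differences along $E_0$. A feasible point is therefore a minimizer exactly when $\nabla_ex=\tau_e$ for all $e\in E_0$, which is what the forest arcs express. The last statement holds because no arc joins two non-anchors.
\end{proof}

\subsection{Shortest Paths in Exact Arithmetic}

It remains to compute distances in $G_1$, which we denote by $\dist$. They have $\softO(k)$ bits, so a direct use of the Floyd--Warshall algorithm would lose a factor $k$. We avoid this by using that fewer than $2K$ arcs have fractional length.

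Call a number \emph{short} if it is $\infty$ or an integer of absolute value $(mnU)^{\bigO(1)}$. Call it \emph{long} if it is $\infty$ or an integer multiple of $1/\Delta$ of such absolute value. We store a finite long number as its integer part and the numerator of its fractional part. Long numbers can be added and compared in time $\softO(k)$.

\begin{lemma}\label{lem:rank}
A vector $(y_u)_{u\in R}$ of long numbers can be preprocessed in time $\softO(k^2)$ so that, for any short vector $(\ell_u)_{u\in R}$, the value $\min_u(y_u+\ell_u)$ and an index attaining it can be found in time $\softO(k)$. One entry of $y$ can be changed in time $\softO(k)$.
\end{lemma}

\begin{proof}
Sort the fractional parts of the finite $y_u$ and record their ranks. The minimum is found by comparing the pairs $(\lfloor y_u\rfloor+\ell_u,\ \text{rank of }u)$ lexicographically. An update needs one binary search and a renumbering of the ranks.
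\end{proof}

\begin{proposition}\label{prop:onemean}
Given $G_1$ and $G_2$ and a fixed anchor $u_0$, the distances $\pi_v=\dist(v,u_0)$ for all nodes $v$ of $G_1$ can be computed in time $\softO(k^3+nk)$. The vector $(\pi_i)_{i\in[n]}$ is a tropical Fr\'echet mean.
\end{proposition}

\begin{proof}
Run $K$ rounds of the Bellman--Ford algorithm on $G_2$. In each round, preprocess the current labels by Lemma~\ref{lem:rank}, treat all integer arcs with $K$ queries, and treat the forest arcs directly. A round takes time $\softO(k^2)$. For a non-anchor $i$, one more query gives $\pi_i=\min_u(\ell_{iu}+\pi_u)$, where missing arcs have length $\infty$. By the triangle inequality $\pi$ satisfies all constraints of $G_1$, so Lemma~\ref{lem:graph} applies.
\end{proof}

For all pairs of anchors we need a version of Dijkstra's algorithm that compares only $\softO(k)$ long numbers. The next lemma is due to Eppstein \cite{Eppstein}. We include its proof because the number of comparisons matters here.

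\begin{lemma}\label{lem:pair}
Let $\varphi$ be a function on pairs consisting of a red and a blue element. Consider a set of such elements, initially empty, that undergoes at most $2K$ insertions of new elements and $K$ deletions. A red--blue pair minimizing $\varphi$ can be maintained with $K\log^{\bigO(1)}K$ evaluations of $\varphi$, comparisons of its values and nearest neighbor queries, and $K^2\log^{\bigO(1)}K$ further time. A nearest neighbor query specifies one element and a set of elements of the other color, and asks for a member of that set minimizing $\varphi$.
\end{lemma}

\begin{proof}
An element is \emph{posted} when it is inserted, and it may be posted again later. The postings are kept in groups whose sizes are distinct powers of two, and groups are merged as in a binary counter. Whenever a group is formed, discard the paths of the groups it replaces and build one path for each color, as follows. Let $X$ be the present elements of that color with a posting in the group, and let $Y$ be all present elements of the other color. Start anywhere in $X$ and move alternately to the nearest unvisited element of $Y$ and of $X$, for as long as this is possible. This takes at most $2|X|$ queries. For any $x\in X$ and $y\in Y$, at least one of the two is visited, and the one visited first has an outgoing link whose value is at most that of the pair $\{x,y\}$.

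Store all links in a balanced search tree ordered by value. When an element is deleted, remove its links and post again every element that had a link into it.

After each update the least link is a minimizing pair. Indeed, take a present pair $\{x,y\}$, where the latest posting of $x$ is more recent than that of $y$. When the group now holding this posting was formed, $x$ or $y$ received an outgoing link of value at most that of the pair. This link still exists, since its removal would have caused a later posting of $x$ or $y$.

Let $I$ be the total number of postings. There are at most $1+\log_2I$ groups at any time, and an element has at most two incoming links per group. So $I\le2K+2K(1+\log_2I)$, which gives $I=\bigO(K\log K)$. Each posting takes part in $\bigO(\log K)$ group formations. Hence $\bigO(K\log^2K)$ paths and links are created, and each link causes $\bigO(\log K)$ comparisons. Storing the sets $X$ and $Y$ as arrays gives the bound on the further time.
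\end{proof}

\begin{proposition}\label{prop:allpairs}
Given $G_1$ and $G_2$, the matrix $h_{\overline P}$ can be computed in time $\softO(n^2k)$.
\end{proposition}

\begin{proof}
Compute $\pi$ by Proposition~\ref{prop:onemean}. Adding $\pi_v-\pi_u$ to the length of each arc $(u,v)$ of $G_2$ makes all lengths nonnegative, so Dijkstra's algorithm applies. From a source $s\in R$, each of its steps selects an arc from a settled node $u$ to an unsettled node $v$ that minimizes
\[
\dist(s,u)+\operatorname{length}(u,v)+\pi_v .
\]
Keep the eligible forest arcs in an ordinary priority queue. For the integer arcs use Lemma~\ref{lem:pair}, with the settled nodes red, the unsettled nodes blue, and $\varphi(u,v)=\dist(s,u)+\ell_{uv}+\pi_v$. Settling a node deletes a blue element and inserts a red one.

A query from a red $u$ minimizes $\ell_{uv}+\pi_v$, and a query from a blue $v$ minimizes $\dist(s,u)+\ell_{uv}$. Lemma~\ref{lem:rank} answers both in time $\softO(k)$, where nodes outside the specified set are given length $\infty$. Each settled node costs one update of the vector of known distances. Thus one source takes time $\softO(k^2)$, and all distances between anchors take time $\softO(k^3)$.

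For an anchor $u$ and a non-anchor $j$, we have $\dist(u,j)=\min_{v\in R}(\dist(u,v)+\ell_{vj})$. For any $j\in[n]$ and a non-anchor $i\ne j$, we then have $\dist(i,j)=\min_{u\in R}(\ell_{iu}+\dist(u,j))$. These formulas require $\bigO(n)$ preprocessing steps and $\bigO(n^2)$ queries of Lemma~\ref{lem:rank}. As $k\le n$, the total time is $\softO(n^2k)$.
\end{proof}

The main algorithmic result now follows by adding up the costs.

\begin{theorem}\label{thm:algorithm}
Let $P\subset\torus$ be a sample of $m$ points with integer coordinates of absolute value at most $U$, and let $k=\min\{m,n\}$. There is a deterministic algorithm that computes, as exact rational numbers,
\begin{enumerate}[(i)]
\item a tropical Fr\'echet mean of $P$ in $(mn+nk^2)^{1+o(1)}\log^{\bigO(1)}U$ bit operations;
\item the matrix $h_{\overline P}$ in $(mn+n^2k)^{1+o(1)}\log^{\bigO(1)}U$ bit operations.
\end{enumerate}
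The second bound also covers the tropical vertices, the blocks and the dimension of $\overline P$, and hence deciding whether the mean is unique.
\end{theorem}

\begin{proof}
Finding the types by Proposition~\ref{prop:types} takes time $(mn)^{1+o(1)}\log^{\bigO(1)}U$. Constructing $\cN_1$ and $\cN_2$ takes time $\softO(mn+nk^2)$, and solving $\cN_2$ takes time $\softO(k^{3+o(1)})$. This yields $G_1$ and $G_2$. Propositions~\ref{prop:onemean} and~\ref{prop:allpairs} then give (i) and (ii). The tropical vertices are the negated rows of $h_{\overline P}$, and $i,j$ lie in the same block exactly when $h_{\overline P}(i,j)+h_{\overline P}(j,i)=0$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now examine the two terms of the bound in Theorem~\ref{thm:algorithm}(ii). The first cannot be removed.

\begin{proposition}\label{prop:read}
Let $U\ge6m^2$. A deterministic algorithm that computes a tropical Fr\'echet mean must read all $mn$ coordinates in the worst case.
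\end{proposition}

\begin{proof}
Run the algorithm on any integer sample with coordinates in $[-m,m]$, and let $x$ be its output. Since $c_2(x)\le c_2(0)\le4m^3$, the Cauchy--Schwarz inequality gives $\sum_\mu d_\mu\le2m^2$. Suppose some coordinate of $p^{(\nu)}$ was not read, and increase it by $5m^2$. The output is still $x$. The new point is at distance $d\ge3m^2$ from $x$, so it differs from the other sample points. Moving $x$ a distance $\varepsilon$ straight towards it changes the new objective by at most $-2\varepsilon(d-\sum_{\mu\ne\nu}d_\mu)+m\varepsilon^2$. This is negative for small $\varepsilon>0$, so $x$ is not a mean of the new sample.
\end{proof}

For $m\ge n^2$ and polynomially bounded coordinates, both parts of Theorem~\ref{thm:algorithm} are therefore optimal up to a factor $(mn)^{o(1)}$. The second term is related to tropical matrix multiplication through the construction of Section~\ref{sec:classification}.

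\begin{proposition}\label{prop:product}
Let $n\ge4$, $n'=\lfloor n/4\rfloor$ and $\beta=\min\{n',\lfloor m/2\rfloor\}$. Let $Y$ be an $n'\times\beta$ matrix and $Z$ a $\beta\times n'$ matrix, both with entries in $\{0,\dots,L\}$, where $L\ge1$. In time $mn\log^{\bigO(1)}(mnL)$ one can construct a sample $P$ of $m$ integer points in $\torus$, with $U=\bigO(m(L+m))$, such that $h_{\overline P}$ contains the min-plus product $\big(\min_r(Y_{ir}+Z_{rj})\big)_{i,j}$ as a submatrix.
\end{proposition}

\begin{proof}
Choose distinct indices $s_i,t_j,a_r,a_r'\in[n]$ for $i,j\in[n']$ and $r\in[\beta]$. Let $X_r$ be the box \eqref{eq:box} with base pair $(a_r,a_r')$, with the bounds
\[
x_{s_i}-x_{a_r}\le Y_{ir},\qquad x_{a_r}-x_{t_j}\le Z_{rj},
\]
and with all its other bounds equal to $2L$. The explicit construction in Lemma~\ref{lem:intersection} gives a sample with $\overline P=\bigcap_rX_r$. In the digraph of these inequalities, a simple path from $s_i$ to $t_j$ is either $s_i\to a_r\to t_j$ for some $r$, or it uses one of the other bounds and has length at least $2L$. Hence $h_{\overline P}(s_i,t_j)=\min_r(Y_{ir}+Z_{rj})$.
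\end{proof}

Since $n'=\Theta(n)$ and $\beta=\Theta(k)$, any improvement on the term $n^2k$ must also improve on the schoolbook algorithm for such products. This is a reduction and does not give an unconditional lower bound of $n^2k$.

\section{Discussion}\label{sec:discussion}

We have determined, for every sample size and dimension, which polytropes are sets of tropical Fr\'echet means, and we have shown that for $m\ge n^2$ they can be computed exactly in almost-linear time. Both results use the same feature of the problem: every constraint on the FM polytrope can be attached to a coordinate that realizes a distance to a sample point. Geometrically this excludes free facets, and computationally it leaves at most $2k$ variables.

For $m<n^2$, we do not know whether a single exact mean can always be found in time $(mn)^{1+o(1)}\log^{\bigO(1)}U$. Proposition~\ref{prop:product} is no obstacle, since $0$ is a mean of every sample constructed there. Our running time also depends on $\log U$, and it would be interesting to match it with a strongly polynomial algorithm.

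The $o(1)$ in our exponents comes from the minimum-cost flow routine, and all other overhead is polylogarithmic. A near-linear routine, such as the one announced in \cite{NearLinear}, can be substituted directly. So can a practical flow solver, although we have not implemented the algorithm.

Finally, Theorem~\ref{thm:classification} does not depend on $q$, whereas our algorithm uses that the optimality conditions are linear for $q=2$. For other rational $q>1$ the distances $d_\nu$ are algebraic numbers, and determining their degrees would be a first step towards exact computation.

\end{document}
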